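# With Suitable Matrix Weights, One Cycle of Length at Least Five Makes Leader-Follower Attitude Synchronization on $SO(3)$ Arbitrarily Unlikely

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix-weighted control law of Li, Feng and Tayebi synchronizes rigid bodies on $SO(3)$ almost globally over every undirected tree, for all admissible weights. We show how much of this guarantee one additional edge can destroy. Fix a connected graph with a cycle of length $n\ge5$, the inertias, the gains, and a bound on the initial angular velocities. Then suitable admissible weights make the probability of synchronization from uniformly random attitudes arbitrarily small. If $n\ge6$, they can keep the largest relative angle arbitrarily close to $180^\circ$ at all large times, with probability arbitrarily close to one. We also prove that, on a connected graph with a single cycle of length $n$, the largest possible number of exponentially stable equilibria is $2^{\Theta(n)}$. The weights constructed are strongly anisotropic, and we do not bound their condition numbers.

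## I. Introduction

Attitude synchronization asks a team of rigid bodies, such as spacecraft or drones, to reach a common orientation using information from their neighbors. The topology of $SO(3)$ excludes global results for smooth feedback, so the usual goal is convergence from almost every initial condition. Li, Feng and Tayebi [1] achieve this for a constant reference known to one body. Their law places a positive definite matrix with distinct eigenvalues on each edge of a tree, and it works for every choice of these matrices. They leave more general graphs as future work. Later results on time-varying references [2] and velocity-free feedback [3] also assume acyclic graphs.

Cycles are known to create stable undesired equilibria. With scalar weights, configurations wound around the state manifold can be stable [4], [5]. The work closest to ours is that of Sarlette and Lageman [6], who study edge-dependent weights of rank one. They exhibit an unsynchronized zero of the cost on a triangle, and a stable undesired equilibrium on a complete graph. Such examples show that failure has positive probability, but leave open whether success remains likely. A reshaped potential can remove the stable undesired equilibria [7]; here we keep the law of [1].

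Quantitative results mostly concern Kuramoto oscillators. Basin sizes have been studied on large rings [8], [9]. A ring with identical couplings has only linearly many stable states [10], and exponentially many have been obtained by joining many rings [11].

In this paper, we show that the probability of synchronization has no positive lower bound over the admissible weights on any *fixed* connected graph with a cycle of length at least five. We also show that a *single* cycle can carry exponentially many stable equilibria. To our knowledge, both results are new. The proofs use classical slow-manifold reduction [12], almost global consensus on the sphere [13], and the two mirror-image assemblies of a triangular linkage (see, e.g., [14]). The main new step is a five-body mechanism in which almost all initial conditions avoid a singular configuration, while the desired equilibrium is hidden next to it.

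Sections II and III fix the notation and the problem. Section IV contains the main theorem and its proof. Section V gives an example, and Section VI concludes.

## II. Preliminaries

### A. Notation

For $x,y\in\mathbb R^3$, let $x^\times y=x\times y$, and define $\psi$ by $\psi(M)^\times=\frac12(M-M^\top)$. The rotation through $\phi$ about a unit vector $v$ is $\mathcal R(\phi,v)$. The rotation angle of $R^\top Q$ is $\angle(R,Q)\in[0,\pi]$. We give $SO(3)$ the metric in which $R\omega^\times$ has length $\|\omega\|$.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $|\theta|\in[0,\pi]$ be the distance from $\theta\in\mathbb T$ to $0$. The vector of ones is $\mathbf 1$. On a compact Riemannian manifold, $\mu$ is the normalized volume; on $SO(3)^N$ this is the Haar measure. The letters $c,C$ denote positive constants that may change from line to line.

Let $f$ be a smooth function on a Riemannian manifold. An *$f$-trajectory* is a solution of $\dot x=-\nabla f(x)$. A point $x(0)$ is *$f$-trapped* in an open set $\mathcal O$ if there are $T>0$ and a compact set $K\subset\mathcal O$ such that

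$$
x(T)\in K,\qquad f(x(T))<\min_{\partial K}f, \tag{1}
$$

where $\min\emptyset=+\infty$. The trajectory then stays in $K$ after time $T$. Since (1) places $x(T)$ in the interior of $K$, it persists under small changes of $x(0)$ and $C^2$-small changes of $f$.

### B. Graph Theory

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, undirected and connected, with $N$ vertices and neighbor sets $\mathcal N(i)$. When a cycle of length $n$ is selected, we label its vertices $1,\dots,n$ in order and read these labels modulo $n$.

## III. Problem Formulation

Body $i$ has attitude $R_i$, angular velocity $\omega_i$ and inertia $J_i=J_i^\top>0$. One body $i_0$, located anywhere in $\mathcal G$, knows the constant reference $R_0$. The torque proposed in [1] is

$$
\tau_i=-\psi(A_{i,0}R_0^\top R_i)-\sum_{j\in\mathcal N(i)}\psi(A_{i,j}R_j^\top R_i)-k_\omega\omega_i,
$$

where $k_\omega>0$, $A_{i,j}=A_{j,i}$, and $A_{i,0}=0$ for $i\ne i_0$. The weights are *admissible* if $A_{i_0,0}$ and all edge weights are symmetric positive definite with three distinct eigenvalues. We have absorbed the two proportional gains of [1] into the weights, which does not affect admissibility.

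With the potential

$$
U=\tfrac12\operatorname{tr}\big(A_{i_0,0}(I_3-R_0^\top R_{i_0})\big)+\tfrac12\sum_{\{i,j\}\in\mathcal E}\operatorname{tr}\big(A_{i,j}(I_3-R_j^\top R_i)\big)
$$

and its body-frame gradients $\nabla_iU\in\mathbb R^3$, the closed loop reads

$$
\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i^\times J_i\omega_i-\nabla_iU-k_\omega\omega_i. \tag{2}
$$

The energy $U+\frac12\sum_i\omega_i^\top J_i\omega_i$ is nonincreasing.

If $\mathcal G$ is a tree, the desired equilibrium $R_i=R_0$, $\omega_i=0$ is almost globally asymptotically stable for all admissible weights [1, Theorem 1]. We ask how small its basin can be, and how many stable equilibria can compete with it, when $\mathcal G$ has a cycle.

## IV. Main Result

We need four lemmas. The first is a form of the slow-manifold reduction, with the energy estimates that we use.

Let $X$ be a compact Riemannian manifold, let $f_\varepsilon(x)$ be smooth in $(x,\varepsilon)$, and let $Z\subset X$ be an embedded submanifold, not necessarily closed. Assume that on $Z$ the function $f_0$ is constant, $\nabla f_0$ and $\partial_\varepsilon f_\varepsilon|_{\varepsilon=0}$ vanish, and the Hessian of $f_0$ is positive definite in the normal directions. Define the *reduced potential*

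$$
W(z)=\min_\chi\ \lim_{\varepsilon\to0}\frac{f_\varepsilon(\chi(\varepsilon))-f_0(z)}{\varepsilon^2},\qquad z\in Z,
$$

where $\chi$ ranges over smooth curves with $\chi(0)=z$. Let $B$ be the set of points $x$ whose $f_0$-trajectory converges to a point $\Pi(x)\in Z$.

**Lemma 1.** *Normalize $f_0|_Z=0$. The function $W$ is smooth and has the following properties.*

1. *$B$ is open and $\Pi:B\to Z$ is a submersion. In particular, preimages of null sets are null.*
2. *Let $x\in B$, and suppose that the $W$-trajectory $\bar z$ from $\Pi(x)$ exists on $[0,T]$, with $T>0$. As $\varepsilon\downarrow0$, the $f_\varepsilon$-trajectory $x_\varepsilon$ from $x$ satisfies*
$$
x_\varepsilon(T/\varepsilon^2)\to\bar z(T),\qquad \varepsilon^{-2}f_\varepsilon(x_\varepsilon(T/\varepsilon^2))\to W(\bar z(T)).
$$
3. *If $x\in B$, $\mathcal O\subset X$ is open, and $\Pi(x)$ is $W$-trapped in $\mathcal O\cap Z$, then $x$ is $f_\varepsilon$-trapped in $\mathcal O$ for all small $\varepsilon>0$.*
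4. *Every nondegenerate local minimum of $W$ is the limit of a family of nondegenerate local minima of $f_\varepsilon$, defined for all small $\varepsilon>0$.*

**Proof.** The set $Z$ is a normally attracting manifold of equilibria of the $f_0$-flow. Near each of its points, the stable manifolds of these equilibria form a $C^1$ foliation transverse to $Z$ [12]. Hence $\Pi$ is defined and is a submersion near $Z$. Composing with the flow gives item 1.

Over a relatively compact part of $Z$, use tubular coordinates $(z,v)$, with $v$ normal to $Z$. Taylor's formula gives

$$
f_\varepsilon=\tfrac12v^\top H(z)v+\varepsilon H_1(z)^\top v+\varepsilon^2H_0(z)+O(\|v\|^3+\varepsilon^3),
$$

where $H>0$. Thus $W=H_0-\frac12H_1^\top H^{-1}H_1$. Take $v+\varepsilon H^{-1}H_1$ as the new normal coordinate, again called $v$. Then

$$
f_\varepsilon=\varepsilon^2W(z)+\tfrac12v^\top H(z)v+O(\|v\|^3+\varepsilon^3), \tag{3}
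$$

with a smooth remainder.

The path $\bar z([0,T])$ is a point or an embedded arc, so one chart with an orthonormal normal frame covers it. There the metric differs from the product metric by $O(\|v\|+\varepsilon)$. The gradient equations are therefore

$$
\dot v=-Hv+O(\|v\|^2+\varepsilon^2),\qquad
\dot z=-\varepsilon^2\nabla W+O(\|v\|^2+\varepsilon\|v\|+\varepsilon^3).
$$

While the trajectory remains in a thin tube around the path,

$$
\|v(t)\|\le\|v(t_0)\|e^{-c(t-t_0)}+C\varepsilon^2.
$$

Integrating the error in $\dot z$ and applying Gronwall's inequality gives, for $t_0\le t\le T/\varepsilon^2$,

$$
\|z(t)-\bar z(\varepsilon^2t)\|\le C\big(\|z(t_0)-\bar z(\varepsilon^2t_0)\|+\|v(t_0)\|^2+\varepsilon\big).
$$

Taking $t_0$ large and then $\varepsilon$ small puts $x_\varepsilon(t_0)$ arbitrarily close to $\Pi(x)$. The two estimates then keep the trajectory in the tube. They give $z(T/\varepsilon^2)\to\bar z(T)$ and $v(T/\varepsilon^2)=O(\varepsilon^2)$, so item 2 follows from (3).

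For item 3, take $K\subset\mathcal O\cap Z$ and $T$ as in (1). Let $K'=\{z\in K,\ \|v\|\le r_0\}$, with $r_0$ small and fixed. For small $\varepsilon$ we have $K'\subset\mathcal O$, and (3) gives $f_\varepsilon\ge\varepsilon^2W+c\|v\|^2-C\varepsilon^3$ on $K'$. Hence

$$
\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-2}\min_{\partial K'}f_\varepsilon\ \ge\ \min_{\partial K}W.
$$

Item 2 now gives (1) for $K'$ at time $T/\varepsilon^2$.

Finally, $\varepsilon^{-2}f_\varepsilon(z,\varepsilon w)$ extends smoothly to $\varepsilon=0$, with value $W(z)+\frac12w^\top H(z)w$. The implicit function theorem gives item 4. $\square$

We combine this lemma with two facts about measures. First, by Fatou's lemma, if each point of a set of measure greater than $1-\delta$ has a property for all small $\varepsilon$, then for each sufficiently small $\varepsilon$ the property holds on a set of measure greater than $1-\delta$. Second, if $Z$ is compact and $\mu(B)=1$, item 1 and absolute continuity give

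$$
\mu(\Pi^{-1}(E))\to1\quad\text{as }\mu(E)\to1,\qquad E\subset Z. \tag{4}
$$

Note that $\Pi$ depends only on $f_0$ and $Z$.

The next lemma shows that a cycle of rigid bodies can imitate a planar linkage with springs at its joints. Let $\mathcal Y$ be the flat torus obtained from $\mathbb T^n$ by identifying points that differ by a common shift of all angles. A *linkage potential* is a function on $\mathcal Y$ of the form

$$
P(\phi)=\tfrac12\Big|\sum_{k=1}^n\ell_ke^{\mathrm i\phi_k}\Big|^2+\sum_{k=1}^n\kappa_k\big(1-\cos(\phi_{k+1}-\phi_k)\big), \tag{5}
$$

where $\ell_k\in\mathbb C$, $\sum_k\ell_k=0$ and $\kappa_k\ge0$.

Let $e_3=[0\ 0\ 1]^\top$ and identify $e_3^\perp$ with $\mathbb C$. Choose $p_k\in e_3^\perp$ with $p_k-p_{k-1}=\sqrt n\,\ell_k$, and set

$$
A_{k,k+1}=2(e_3+\varepsilon p_k)(e_3+\varepsilon p_k)^\top+\varepsilon^2\kappa_kI_3. \tag{6}
$$

The cycle edges then contribute the following potential on $SO(3)^n$:

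$$
U_\varepsilon=\tfrac12\sum_k\|(R_k-R_{k+1})(e_3+\varepsilon p_k)\|^2+\varepsilon^2\sum_k\kappa_k\big(1-\cos\angle(R_k,R_{k+1})\big).
$$

**Lemma 2.** *Lemma 1 applies to $U_\varepsilon$ and*
$$
Z=\{(Q\,\mathcal R(\phi_k,e_3))_{k=1}^n:\ Q\in SO(3),\ \phi\in\mathbb T^n\},
$$
*with $\mu(B)=1$ and $W=P(\phi)$. The map $Z\to\mathcal Y$ given by $\phi$ is a Riemannian submersion that preserves $\mu$.*

**Proof.** The function $U_0$ is the standard consensus potential of the unit vectors $v_k=R_ke_3$. Its zero set is $Z$, and its normal Hessian there is positive definite because the cycle is connected. Along $U_0$-trajectories,

$$
\dot v_k=(I_3-v_kv_k^\top)(v_{k-1}+v_{k+1}).
$$

By [13, Theorem 13], this protocol on the 2-sphere reaches consensus from almost every initial condition, on any connected undirected graph. Thus almost every trajectory approaches the compact set $Z$ and enters its neighborhood $B$.

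Along the curve $R_k=Q\exp(\varepsilon\xi_k^\times)\mathcal R(\phi_k,e_3)$, the vector inside the $k$th norm is

$$
\varepsilon Q\big[(\xi_k-\xi_{k+1})\times e_3+(e^{\mathrm i\phi_k}-e^{\mathrm i\phi_{k+1}})p_k\big]+O(\varepsilon^2).
$$

The first summands range over all $n$-tuples in $e_3^\perp$ with sum zero. The second summands add up to $\sqrt n\sum_k\ell_ke^{\mathrm i\phi_k}$. The sum of squares is least when the $n$ brackets are equal, which gives $W=P$.

A tangent vector to $Z$ has spatial angular velocities $\xi+\dot\phi_kQe_3$, with a common $\xi\perp Qe_3$. Its squared length is $n\|\xi\|^2+\sum_k\dot\phi_k^2$, so the map is a Riemannian submersion. It commutes with the isometries that shift the individual angles, so it preserves $\mu$. $\square$

We now introduce the mechanism behind the small basin. On $\mathbb T^3$, let

$$
g(x)=\tfrac12(\cos x_1+\cos x_3)-\cos x_2,\qquad
S(x)=1-\tfrac12\cos(x_1-x_2)-\tfrac12\cos(x_3-x_2).
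$$

Both functions vanish on the diagonal $\{\theta\mathbf 1:\theta\in\mathbb T\}$. The surface $g=0$ has two singular points, $0$ and $\pi\mathbf 1$, which we call its *vertices*. The following lemma shows that the limits of trajectories do not concentrate at the vertices.

**Lemma 3.** *For every $\delta>0$ there is $\rho>0$ such that, for all small $\gamma>0$, the solutions of*
$$
\dot x=-\big(I_3+\tfrac12\mathbf 1\mathbf 1^\top\big)\,\partial_x\big(\tfrac12g^2+\gamma S\big) \tag{7}
$$
*starting in a set of measure greater than $1-\delta$ converge to points $\theta\mathbf 1$ with $\rho<|\theta|<\pi-\rho$.*

**Proof.** Equation (7) is the gradient flow of $f=\frac12g^2+\gamma S$ for the constant metric $I_3-\frac15\mathbf 1\mathbf 1^\top$, which we use throughout. Let $\Sigma$ be the surface $g=0$ without its vertices.

*Step 1: reduction to $\Sigma$.* The function $g$ is Morse. Its only local minimum has value $-2$, and its only local maximum has value $2$. From almost every point with $g>0$, gradient descent of $g$ therefore crosses $g=0$ at a regular point. The $\frac12g^2$-trajectory follows the same curve and converges to the crossing point. For $g<0$, use gradient ascent. Thus Lemma 1 applies with $\gamma=\varepsilon^2$, $Z=\Sigma$, $\mu(B)=1$ and $W=S|_\Sigma$.

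*Step 2: critical points off the diagonal.* If $g$ and $\mathbf 1^\top\partial_xg$ both vanish, then $e^{\mathrm ix_2}=\frac12(e^{\mathrm ix_1}+e^{\mathrm ix_3})$, so $x$ is diagonal. Off the diagonal, $\Sigma$ is therefore transverse to $\mathbf 1$, and $(x_1-x_2,x_3-x_2)$ are local coordinates on it. In these coordinates, the off-diagonal critical points of $W$ are $(0,\pi)$, $(\pi,0)$ and $(\pi,\pi)$. They are nondegenerate and are not minima, so they attract a null subset of $\Sigma$.

*Step 3: the vertices.* The shift by $\pi\mathbf 1$ preserves $\Sigma$ and $S$, so it suffices to consider the vertex $0$. Write $x=(m+q,\theta,m-q)$. Then $g=\cos m\cos q-\cos\theta$. Near the vertex, $\Sigma$ is parametrized by small $\theta\ne0$ and $\alpha\in\mathbb T$ through

$$
(\cos m\cos q,\ \sin m\cos q,\ \sin q)=(\cos\theta,\ \sin\theta\cos\alpha,\ \sin\theta\sin\alpha).
$$

This parametrization is smooth across $\theta=0$, and

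$$
(m,q)=\theta(\cos\alpha,\sin\alpha)+O(\theta^3),\qquad W=\sin^2\theta\,(1-\cos\alpha).
$$

The Gram matrix $\Gamma$ of $\partial_\theta x$ and $\theta^{-1}\partial_\alpha x$ extends smoothly to $\theta=0$. There it is positive definite, with

$$
\Gamma_{11}=3-\tfrac15(1+2\cos\alpha)^2,\quad
\Gamma_{12}=\tfrac25(1+2\cos\alpha)\sin\alpha,\quad
\Gamma_{22}=2-\tfrac45\sin^2\alpha.
$$

The $W$-trajectories satisfy

$$
\Gamma\begin{bmatrix}\dot\theta/\theta\\ \dot\alpha\end{bmatrix}
=-\begin{bmatrix}\theta^{-1}\sin(2\theta)\,(1-\cos\alpha)\\ \theta^{-2}\sin^2\theta\,\sin\alpha\end{bmatrix}.
$$

In particular, $|\dot\theta/\theta|\le C|\alpha|$, so the vertex is not reached in finite time.

The symmetry $x_1\leftrightarrow x_3$ makes $\dot\alpha$ odd in $\alpha$. Hence $\dot\alpha=-\Lambda(\theta,\alpha)\sin\alpha$ with $\Lambda$ smooth. Solving the system at $\theta=0$ gives

$$
\Lambda(0,\alpha)=\frac{10-8\cos\alpha+4\cos^2\alpha}{5\det\Gamma}>0.
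$$

Suppose that a trajectory converges to the vertex and does not eventually lie on the invariant curve $\alpha=\pi$. Then eventually $\Lambda\ge c$, so $\tan(\alpha/2)$ decays exponentially. This makes $\dot\theta/\theta$ integrable, which contradicts $\theta\to0$. The vertices therefore attract a null subset of $\Sigma$.

*Step 4: a length bound uniform in $\gamma$.* Near a diagonal point that is not a vertex, $(g,q,x_2)$ are coordinates on $\mathbb T^3$, and the diagonal is $\{g=q=0\}$. Let $Y=g\,\partial_g+q\,\partial_q$. The function $S$ vanishes on the diagonal and has positive definite normal Hessian. In a neighborhood independent of $\gamma$, we thus have $dS(Y)\ge S$ and $\|Y\|\le C\sqrt S$. It follows that $df(Y)\ge f$ and $\|Y\|\le C\sqrt{f/\gamma}$, and hence

$$
\|\nabla f\|\ge\sqrt{\gamma f}/C.
$$

Since $\dot f=-\|\nabla f\|^2$, a trajectory that starts at $x$ travels a length of at most

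$$
2C\sqrt{f(x)/\gamma} \tag{8}
$$

while it stays in this neighborhood. The field $Y$ is tangent to $\Sigma$, so the same argument gives the bound $2C\sqrt{W(x)}$ for $W$-trajectories.

*Step 5: conclusion.* By Step 3, $W$-trajectories exist for all positive times. The limit set of such a trajectory is connected, consists of critical points or vertices, and lies in a level set of $S$. By Steps 2 and 3, for almost every trajectory it contains a diagonal point that is not a vertex. By Step 4, the trajectory converges to that point.

For almost every $x\in\mathbb T^3$, the $W$-trajectory from $\Pi(x)$ thus converges to some $\theta(x)\mathbf 1$ with $\theta(x)\notin\{0,\pi\}$. Apply item 2 of Lemma 1 with $T$ large and then $\gamma$ small. At time $T/\gamma$, the solution of (7) is arbitrarily close to $\theta(x)\mathbf 1$, and $f/\gamma$ is arbitrarily small. By (8) and the gradient inequality, the solution converges to a diagonal point, and this point tends to $\theta(x)\mathbf 1$ as $\gamma\downarrow0$.

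Choose $\rho$ so that $\rho<|\theta(x)|<\pi-\rho$ on a set of measure greater than $1-\delta$, and apply Fatou's lemma. $\square$

Next we perturb this mechanism so that the synchronized configuration lies beside a vertex. Let $\mathcal O_\beta$ be the open set of configurations in which some two bodies of the cycle have relative angle greater than $\beta$. In $\mathcal Y$, this means $\max_{j,k}|\phi_j-\phi_k|>\beta$.

**Lemma 4.** *Let $n=5$ and $\beta=0$, or let $n\ge6$ and $0\le\beta<\pi$. For every $\delta>0$, there is a linkage potential $P$ such that the points that are $P$-trapped in $\mathcal O_\beta$ form a set of measure greater than $1-\delta$.*

**Proof.** We first construct a potential with this property on the subtorus $\mathcal Y_1=\{\phi_4=\phi_5\}$. For $0<a<b<\pi$, put

$$
y_k=\phi_k-\phi_4,\qquad x=(y_1,y_2,y_3)+a\mathbf 1,\qquad
h(\theta)=\sin\frac{\theta-a}2\,\sin\frac{\theta-b}2,
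$$

and define

$$
F=\tfrac12\Big[g(x)+\nu\big(h(x_2)-\eta(1-\cos y_6)\big)\Big]^2+\gamma S(x). \tag{9}
$$

For $n=5$, the term containing $\eta$ is omitted. We choose $b,a,\gamma,\eta,\nu$ in this order.

*Step 1: reduction to the diagonal.* For $\nu=0$, the gradient equations on $\mathcal Y_1$ include

$$
\dot\phi_k=-\partial F/\partial x_k\quad(k\le3),\qquad
\dot\phi_4=\dot\phi_5=\tfrac12\sum_{k\le3}\partial F/\partial x_k.
$$

Thus $x$ obeys (7). Moreover, $x$ is uniformly distributed under $\mu$, whatever $a$ is.

Apply Lemma 1 with $\varepsilon=\nu$ and $Z=\mathcal Y_2:=\{x=\theta\mathbf 1,\ \theta\in\mathbb T\}$. For $x=\theta\mathbf 1+\nu(w_1,0,w_3)$, the leading terms of $g$ and $S$ are $-\frac\nu2(w_1+w_3)\sin\theta$ and $\frac{\nu^2}4(w_1^2+w_3^2)$. Minimizing over $w_1,w_3$ gives the reduced potential

$$
W_\eta=\frac\gamma2\,\frac{\big(h(\theta)-\eta(1-\cos y_6)\big)^2}{\gamma+\sin^2\theta}. \tag{10}
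$$

Fix $b\in(\beta,\pi)$. Take $\rho$ from Lemma 3, and decrease it until $\rho<b<\pi-\rho$. Let $D=\{\rho<|\theta|<\pi-\rho\}\subset\mathcal Y_2$. For every $a$ and all small $\gamma$,

$$
\mu(\Pi^{-1}(D))>1-\delta. \tag{11}
$$

*Step 2: the flow for $\eta=0$.* Write $t_\theta=\tan(\theta/2)$. Then

$$
\frac{h(\theta)}{\sin\theta}=\tfrac12\cos\tfrac a2\cos\tfrac b2\,\Big(t_\theta+\frac{t_at_b}{t_\theta}-t_a-t_b\Big). \tag{12}
$$

Define $s\in(a,b)$ by $t_s=\sqrt{t_at_b}$. The square of (12) has exactly four critical points: nondegenerate minima at $a$, $b$ and $-s$, and a maximum at $s$.

Fix $a$ so small that $s<\rho$ and $b-a>\beta$. Each of the intervals $[\rho,\pi-\rho]$ and $[-\pi+\rho,-s/2]$ then contains exactly one critical point, which is an interior nondegenerate minimum. On these intervals, $2W_0/\gamma$ converges in $C^2$ to the square of (12) as $\gamma\downarrow0$. Fix $\gamma$ so small that (11) holds and $W_0$ has the same property. Its two minima on these intervals are $b$ and some $\theta_-\in(-\pi,0)$.

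The metric is constant, so $\dot\theta=-c\,W_0'(\theta)$. Every $W_0$-trajectory from $D$ therefore converges to a point with $\theta=b$ or $\theta=\theta_-$. At both values, $y_2=\theta-a\ne0$. For $n=5$, this shows that every point of $D$ is $W_0$-trapped in $\mathcal O_0$.

*Step 3: amplifying the error when $n\ge6$.* Apply Lemma 1 to (10), with $\eta=\varepsilon^2$, on each of the tori $\{\theta=b\}$ and $\{\theta=\theta_-\}$. The first torus lies in $\mathcal O_\beta$ because $b-a>\beta$, and it serves as its own set $K$ in (1).

On the second torus, the reduced potential is

$$
-\frac{\gamma\,h(\theta_-)}{\gamma+\sin^2\theta_-}\,(1-\cos y_6).
$$

Since $h(\theta_-)>0$, every point with $y_6\ne0$ flows to $y_6=\pi$ and is trapped in $\{|y_6|>\beta\}$. By items 1 and 3 of Lemma 1, almost every point of $D$ is $W_\eta$-trapped in $\mathcal O_\beta$ for all small $\eta>0$.

By (11), item 1 and Fatou's lemma, we can fix $\eta$ so that the preimage under $\Pi$ of the $W_\eta$-trapped set has measure greater than $1-\delta$. For $n=5$, this already follows from Step 2. In both cases, item 3 and Fatou's lemma give $\nu>0$ such that a subset of $\mathcal Y_1$ of measure greater than $1-\delta$ is $F$-trapped in $\mathcal O_\beta$.

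*Step 4: realization as a linkage.* Note that $2h(\theta)=\cos\frac{b-a}2-\cos(\theta-\frac{a+b}2)$. The bracket in (9) is thus a real linear combination of $1$, $\cos y_k$ and $\sin y_k$, for $k\ne4,5$. It vanishes at $y=0$, because $g(a\mathbf 1)=h(a)=0$. Hence it equals $\operatorname{Re}L$, where

$$
L=\sum_{k\ne4,5}\lambda_k(e^{\mathrm iy_k}-1)
$$

for some $\lambda_k\in\mathbb C$. In (5), take

$$
\ell_k=\varepsilon\lambda_k\ \ (k\ne4,5),\qquad
\ell_4=1-\varepsilon\sum_{k\ne4,5}\lambda_k,\qquad \ell_5=-1,
$$

with $\kappa_1=\kappa_2=\varepsilon^2\gamma/2$ and all other $\kappa_k=0$. This gives

$$
P=\tfrac12\big|1-e^{\mathrm iy_5}+\varepsilon L\big|^2+\varepsilon^2\gamma S.
$$

At $\varepsilon=0$, we have $P=1-\cos y_5$. This function does not depend on $F$, and almost all of its trajectories converge to points of $\mathcal Y_1$. Setting $y_5=\varepsilon w$ and minimizing over $w$ removes $\operatorname{Im}L$, so the reduced potential is $F$.

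The $F$-trapped set can be given measure arbitrarily close to one. By (4), item 3 of Lemma 1 and Fatou's lemma, so can the $P$-trapped set. $\square$

We are ready for the main theorem.

**Theorem 1.** *Let the connected graph $\mathcal G$ contain a cycle of length $n\ge3$. The closed loop (2) has the following properties.*

1. *Let $\delta\in(0,1)$. Suppose that $n=5$ and $\beta=0$, or that $n\ge6$ and $0\le\beta<\pi$. There is a family $A$ of admissible weights with the following property. For all inertias, all $k_\omega>0$ and all $r>0$, there is $\sigma^*>0$ such that, with the weights $\sigma A$ for any $\sigma\in(0,\sigma^*]$, and for each $\omega(0)$ with $\|\omega(0)\|\le r$,*
$$
\mu\Big\{R(0)\in SO(3)^N:\ \liminf_{t\to\infty}\max_{i,j}\angle(R_i(t),R_j(t))>\beta\Big\}>1-\delta.
$$
*In particular, the probability of synchronization is less than $\delta$.*
2. *There are admissible weights for which (2) has at least $2^{\lfloor(n-3)/2\rfloor}$ locally exponentially stable undesired equilibria, for all inertias and all $k_\omega>0$.*
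3. *If $\mathcal G$ has no other cycle, then for all admissible weights (2) has at most $81^{\,n-1}$ locally exponentially stable equilibria.*

**Proof.** *First item.* Assign the weights (6) to the cycle, with $P$ from Lemma 4, and temporarily set all other weights to zero. The submersion of Lemma 2 maps $W$-trajectories to $P$-trajectories, and preimages of sets $K$ satisfying (1) again satisfy (1). Moreover, $U_0$ does not depend on $P$. By Lemma 4, (4) and item 3 of Lemma 1, we can therefore choose $P$ and then $\varepsilon$ so that a subset of $SO(3)^N$ of measure greater than $1-\delta$ is $U$-trapped in $\mathcal O_\beta$.

Choose a compact part $\Omega$ of this set with $\mu(\Omega)>1-\delta$. Admissible weights are dense among positive semidefinite weights, and (1) is an open condition. By compactness, we can perturb the weights to an admissible family $A$ for which all of $\Omega$ is still trapped. From now on, $U$ is the potential of $A$, and $\Phi_t$ is its gradient flow.

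By compactness again, there are $\Delta>0$ and finitely many pairs $(K,T)$ with the following property. For each $\bar R\in\Omega$ and one of these pairs, the ball of radius $\Delta$ about $\Phi_T(\bar R)$ lies in $K$, and on this ball

$$
U\le\min_{\partial K}U-\Delta. \tag{13}
$$

Now consider (2) with potential $\sigma U$, where $\sigma\le1$ and $\|\omega(0)\|\le r$. The derivative of the kinetic energy is at most $-k_\omega\|\omega\|^2+C\sigma\|\omega\|$. Hence, uniformly in $\sigma$ and the initial state,

$$
\|\omega(t)\|\le C(e^{-ct}+\sigma). \tag{14}
$$

Substitute $k_\omega\omega_i=-\sigma\nabla_iU-J_i\dot\omega_i-\omega_i^\times J_i\omega_i$ into $\dot R_i=R_i\omega_i^\times$, and integrate the term containing $\dot\omega_i$ by parts. The terms involving $J_i$ contribute $O(\sup\|\omega\|+\int\|\omega\|^2)$ over the interval of integration. For $t_1\le t\le t_2:=t_1+k_\omega T/\sigma$, (14) thus gives

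$$
R_i(t)=R_i(t_1)-\frac\sigma{k_\omega}\int_{t_1}^tR_i(\nabla_iU)^\times\,dt'+O(e^{-ct_1}+\sigma).
$$

By Gronwall's inequality, $R(t_2)$ is within $C(e^{-ct_1}+\sigma)$ of $\Phi_T(R(t_1))$. Fix $t_1$ so that $Ce^{-ct_1}<\Delta/2$ for all the pairs.

When $\sigma=0$, the velocities do not depend on the attitudes. In that case $R_i(t_1)=R_i(0)Q_i$, where $Q_i\in SO(3)$ does not depend on $R(0)$. By continuous dependence, $R_i(t_1)\to R_i(0)Q_i$ uniformly as $\sigma\downarrow0$.

Suppose that $(R_i(0)Q_i)_i\in\Omega$. By invariance of the Haar measure, this event has probability $\mu(\Omega)>1-\delta$. For all $\sigma$ below a threshold independent of the initial state, $R(t_2)$ lies in the corresponding ball of (13). By (14), the kinetic energy at time $t_2$ is $O(\sigma^2)$. The total energy is therefore below $\sigma\min_{\partial K}U$ for small $\sigma$. Since it cannot increase, $R(t)$ stays in the compact set $K\subset\mathcal O_\beta$ for all $t\ge t_2$.

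*Second item.* The linearization of (2) at an equilibrium is $J\ddot\xi+k_\omega\dot\xi+H\xi=0$, where $J=\operatorname{diag}(J_i)$ and $H$ is the Hessian of $U$. If $H>0$, it is exponentially stable. Otherwise, the least eigenvalue of $\lambda^2J+k_\omega\lambda I+H$ vanishes for some $\lambda\ge0$. The exponentially stable equilibria thus correspond exactly to the nondegenerate local minima of $U$.

We first construct such minima for a linkage potential, in the coordinates on $\mathcal Y$ with $\phi_3=0$. Let $\zeta=e^{2\pi\mathrm i/3}$ and

$$
G=1+\zeta e^{\mathrm i\phi_1}+\zeta^2e^{\mathrm i\phi_2},\qquad
P_0=\tfrac12|G|^2+\kappa_1\big(1-\cos(\phi_1-\phi_2)\big).
$$

The map $G$ has a regular zero at the mirror configuration $(\phi_1,\phi_2)=(2\pi/3,-2\pi/3)$. For a small fixed $\kappa_1>0$, the function $P_0$ has a nondegenerate local minimum $\phi^*$ nearby. The spring term has nonzero gradient there, so $G^*:=G(\phi^*)\ne0$.

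Let $\mathcal I$ be the set of even $k$ with $4\le k<n$, so that $|\mathcal I|=\lfloor(n-3)/2\rfloor$. Consider the linkage potential

$$
\begin{aligned}
P_\varepsilon={}&\tfrac12\Big|G+\frac{\varepsilon^2}{\overline{G^*}}\sum_{k=4}^n(-1)^k(e^{\mathrm i\phi_k}-1)\Big|^2+\kappa_1\big(1-\cos(\phi_1-\phi_2)\big)\\
&+\varepsilon^2\sum_{k\in\mathcal I}\big(1-\cos(\phi_k-\phi_{k+1})\big).
\end{aligned}
$$

Up to a constant, its reduced potential on $\{\phi^*\}\times\mathbb T^{n-3}$ is

$$
\sum_{k=4}^n(-1)^k\cos\phi_k-\sum_{k\in\mathcal I}\cos(\phi_k-\phi_{k+1}).
$$

Up to another constant, this equals $\sum_{k\in\mathcal I}\frac12|1+e^{\mathrm i\phi_k}-e^{\mathrm i\phi_{k+1}}|^2$, plus $\cos\phi_n$ if $n$ is even. The terms involve disjoint variables. Each term indexed by $\mathcal I$ has two nondegenerate minima, at $(\phi_k,\phi_{k+1})=\pm(2\pi/3,\pi/3)$. By item 4 of Lemma 1, some $P_\varepsilon$ has at least $2^{|\mathcal I|}$ unsynchronized nondegenerate local minima.

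Fix this linkage potential and use the weights (6). The computation of $W$ in Lemma 2 is unchanged on the slice $R_3=I_3$, since only differences of the $\xi_k$ enter it. A second application of item 4 gives $2^{|\mathcal I|}$ unsynchronized nondegenerate local minima of the cycle potential, as a function of the variables $R_3^\top R_k$ with $k\le n$, $k\ne3$.

Extend the cycle to a connected spanning subgraph with no other cycle. Give the weight $I_3$ to its $N-n$ additional edges and to the leader link, and the weight zero to the remaining edges. The relative attitudes on these additional edges and on the leader link, together with the variables above, are global coordinates on $SO(3)^N$. In these coordinates, $U$ is the cycle potential plus separate terms with nondegenerate minima at $I_3$. It therefore has $2^{|\mathcal I|}$ undesired nondegenerate local minima. They persist when the weights are perturbed to admissible ones.

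*Third item.* If $\mathcal G$ has only one cycle, the same coordinates split $U$ for all weights. Each term outside the cycle is a quadratic form in a unit quaternion. Its local minima are thus global, and correspond to $I_3$. It remains to count the nondegenerate minima of the cycle potential.

This potential is a polynomial of degree at most four in $n-1$ unit quaternions. Its Lagrange conditions consist of $4(n-1)$ equations of degree at most three and $n-1$ equations of degree two, in $5(n-1)$ unknowns. By Bézout's theorem, they have at most $(3^4\cdot2)^{n-1}$ nonsingular solutions. Each nondegenerate minimum gives $2^{n-1}$ such solutions, one for each choice of quaternion signs. Hence there are at most $81^{n-1}$ nondegenerate minima. $\square$

The ranges of $\delta$ and, for $n\ge6$, of $\beta$ in item 1 cannot be enlarged. The desired equilibrium is a nondegenerate minimum of $U$, so it always attracts a set of positive measure, and relative angles never exceed $\pi$.

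## V. Example

The seven-body tree simulated in [1] has, in the labels used there, the edges

$$
\{1,3\},\ \{3,5\},\ \{4,5\},\ \{3,6\},\ \{6,7\},\ \{2,7\}.
$$

Adding the edge $\{2,4\}$ closes a cycle of length six. Keep the inertias, gains and initial angular velocities of that simulation, and draw the initial attitudes uniformly. By Theorem 1, there are admissible weights for which, with probability above $0.999$, the largest relative angle eventually stays above $179^\circ$. Deleting the added edge, while keeping every other weight, restores almost global asymptotic stability.

Formula (12) shows where the basin is lost. In the limiting scalar model, the synchronized value $\theta=a$ attracts only the arc $(0,s)$, which is bounded by the pole at the vertex and by the maximum at $s$. For $b=\pi/2$ and $\tan(a/2)=10^{-6}$, we have $s<0.002$, so this arc is less than $1/3000$ of the circle. Lemma 3 ensures that such an arc receives vanishing probability as $a\to0$.

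Scalar weights behave differently. The gradient flow of $U$ then pulls each body along geodesics towards its neighbors. The usual convexity argument (compare [13, Proposition 12]) shows that this flow synchronizes whenever all attitudes start within $\pi/2$ of $R_0$. That event has probability $(1/2-1/\pi)^N$, whatever the positive scalar weights are.

## VI. Conclusion

On trees, the law of [1] synchronizes almost globally for every admissible choice of weights. On a connected graph with a cycle of length at least five, no positive probability of synchronization can be guaranteed for all admissible weights. On a connected graph with a single cycle of length $n$, the largest number of exponentially stable equilibria is $2^{\Theta(n)}$. An extension of [1] to graphs with cycles must therefore restrict the weights or modify the feedback.

Two questions remain open. We have not decided whether the basin can be made arbitrarily small on a triangle or a four-cycle. Also, our weights come from successive limits, so the proof does not tell how large a condition number is needed to reach a given probability of failure.

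## References

[1] Y. Li, J.-e Feng, and A. Tayebi, "A leader-follower approach for the attitude synchronization of multiple rigid body systems on $SO(3)$," arXiv:2601.19086, 2026.

[2] Y. Li, J.-e Feng, and A. Tayebi, "Leader-follower attitude synchronization of rigid-body systems on $SO(3)$," arXiv:2609.25580, 2026.

[3] M. Afshari, M. Boughellaba, and A. Tayebi, "Velocity-free attitude synchronization using vector measurements," arXiv:2609.14752, 2026.

[4] A. Sarlette and R. Sepulchre, "Consensus optimization on manifolds," *SIAM J. Control Optim.*, vol. 48, 2009.

[5] J. Markdahl, "Synchronization on Riemannian manifolds: Multiply connected implies multistable," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[6] A. Sarlette and C. Lageman, "Synchronization with partial state coupling on $SO(n)$," *SIAM J. Control Optim.*, vol. 50, 2012.

[7] R. Tron, B. Afsari, and R. Vidal, "Intrinsic consensus on $SO(3)$ with almost-global convergence," in *Proc. IEEE Conf. Decision and Control*, 2012.

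[8] D. A. Wiley, S. H. Strogatz, and M. Girvan, "The size of the sync basin," *Chaos*, vol. 16, 2006.

[9] P. Groisman, C. De Vita, J. Fernández Bonder, and Y. Zhang, "The size of the sync basin resolved," arXiv:2506.03419, 2025.

[10] R. Delabays, T. Coletta, and P. Jacquod, "Multistability of phase-locking and topological winding numbers in locally coupled Kuramoto models on single-loop networks," *J. Math. Phys.*, vol. 57, 2016.

[11] R. Taylor, "There are no non-zero stable fixed points for dense networks in the homogeneous Kuramoto model," arXiv:1109.4451, 2011.

[12] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.

[13] J. Markdahl, J. Thunberg, and J. Gonçalves, "Almost global consensus on the $n$-sphere," *IEEE Trans. Autom. Control*, vol. 63, 2018. Numbering as in arXiv:1609.04885.

[14] M. Kapovich and J. Millson, "On the moduli space of polygons in the Euclidean plane," *J. Differential Geom.*, vol. 42, 1995.
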